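\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathds{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}^{com}}
\newcommand{\Popt}{\overline P_t^{opt}}
\newcommand{\sq}{\hfill$\diamond$}

\title{A mechanical proof of local convergence for sliding mode
optimal Load Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Trip, Cucuzzella,
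De Persis, van der Schaft and Ferrara. The theorem states that a
distributed second order sliding mode controller, started near an
optimal steady state, achieves frequency regulation and economic
dispatch in a lossless nonlinear power network with voltage and
turbine-governor dynamics. We keep their hypotheses: constant demand,
quadratic costs, connected undirected communication, a condition on the
steady state angles and voltages, and the usual bounds for the sliding
mode gains. A linear substitution turns the sliding dynamics into a
mass-spring-damper system in which every coordinate is damped. Stability
is then read off from a scalar quadratic equation, without passivity or
an invariance principle. The proof also covers the reaching phase and
shows that the convergence is exponential.
\end{abstract}

\begin{IEEEkeywords}
Load Frequency Control, economic dispatch, sliding mode control,
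damped mechanical systems.
\end{IEEEkeywords}

\section{Introduction}
When the demand in a power network changes, the generation has to follow
in order to restore the nominal frequency. Optimal Load Frequency Control
(OLFC) asks in addition that the generation be divided among the control
areas at the least cost. The usual second order model of a turbine and
its governor is an obstacle to the analysis of such schemes, because it
is not passive. Trip, Cucuzzella, De Persis, van der Schaft and Ferrara
\cite{source} overcame this obstacle with a distributed sliding mode
controller. Their main result \cite[Theorem 1]{source} is that the closed
loop achieves OLFC locally, with no restriction on the turbine and
governor time constants.

Their proof, the only one of which we are aware, follows the passivity
approach of \cite{tbd,td}. A Bregman storage function is built for the
network and a second storage function for the generation side. A
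dissipation identity is established for each. LaSalle's principle is
applied to the sum, and the resulting invariant set is analyzed.

Related controllers based on distributed averaging have also been studied
in other ways. Local exponential stability was shown in \cite{sdb} and
\cite{andreasson} for first and second order network models, and a strict
Lyapunov function was constructed in \cite{weitenberg}. These models have
neither voltage nor turbine-governor dynamics. General models are treated
in \cite{sp}, for a sufficiently slow controller. None of these four
results covers the closed loop of \cite{source}.

\subsection{Main contributions}
We show that on the sliding manifold the whole nonlinear closed loop,
including the consensus dynamics, is a mechanical system
\[
\cM\ddot z+\cD\dot z+\nabla\Pi(z)=\boldsymbol 0,
\]
with diagonal mass $\cM\ge0$ and diagonal damping $\cD>0$. The change of
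coordinates is linear, and neither it nor the potential $\Pi$ involves
the steady state. Under the hypotheses of \cite{source}, the Hessian of
$\Pi$ at the optimal steady state is positive definite. Every eigenvalue
of the linearization is then a root of a polynomial of degree one or two
with positive coefficients.

This observation replaces the two storage functions, their dissipation
identities and the invariance argument. The only stability theory that
remains is Lyapunov's indirect method. It gives an exponential rate, and
it allows the reaching phase, which \cite[Remark 12]{source} discusses
informally, to be treated as a small input. No result of \cite{source} is
used. We do need two facts that \cite{source} takes from earlier work,
and we prove both: the positivity of a Hessian \cite{tbd,dpm}
(Lemma~\ref{lem:stiff}) and the finite time convergence of the sliding
mode algorithm \cite{bfu} (Lemma~\ref{lem:reach}).

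The new step is the mechanical form of the closed loop
(Lemma~\ref{lem:mech}). The ideas around it are known. The reduction of a
damped vibration problem to a scalar quadratic is classical \cite{tm}.
Arguments of this kind are applied to the swing equations in \cite{gs}
and to the uncontrolled flux-decay model in \cite{sharafutdinov}. That
integral action on the frequency adds a spring term to the potential is
used for decentralized control in \cite{zmd}. The weights in our
potential are those of the storage function in \cite[Lemma 6]{source}.

\subsection{Outline}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:stiff}
proves the one property of the network that we need.
Sections~\ref{sec:opt} and~\ref{sec:control} state the objectives and the
controller of \cite{source}. Section~\ref{sec:main} contains the proof of
the theorem, and Section~\ref{sec:concl} concludes.

\section{Nonlinear power network model}\label{sec:model}
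The network is a connected graph whose $n$ nodes are control areas and
whose $m$ edges are lossless lines. Its incidence matrix is
$\cB\in\R^{n\times m}$, and $k\sim\{i,j\}$ means that line $k$ joins
areas $i$ and $j$. Let $\delta,f,V\in\R^n$ collect the voltage angles,
frequency deviations and voltages, and put $\eta=\cB^T\delta$. The
flux-decay model reads
\begin{equation}\label{eq:net}
\begin{aligned}
\dot\eta&=\cB^Tf\\
T_p\dot f&=-f+K_p\big(P_t-P_d-\cB\,\Gamma(V)\sin(\eta)\big)\\
T_V\dot V&=-XE(\eta)V+\overline E_f .
\end{aligned}
\end{equation}
The turbine power $P_t$ and the governor output $P_g$ respond to the
control input $u$ according to
\begin{equation}\label{eq:tg}
\begin{aligned}
T_t\dot P_t&=-P_t+P_g\\
T_g\dot P_g&=-R^{-1}f-P_g+u .
\end{aligned}
\end{equation}
The matrices $T_p,T_V,T_t,T_g,K_p,R$ and the reactance difference
$X=X_d-X_d'$ are diagonal and positive definite. The unknown demand $P_d$
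and the exciter voltage $\overline E_f$ are constant. Line
$k\sim\{i,j\}$ has susceptance $B_{ij}=B_{ji}<0$, and $\Gamma(V)$ is
diagonal with entries\footnote{In \cite{source} this entry is printed as
$V_iV_jB_{ij}$. The absolute value is needed for the compact model to
agree with the area equations \cite[eq.~(1)]{source}, which we follow.}
$\Gamma(V)_k=|B_{ij}|V_iV_j$. The symmetric matrix $E(\eta)$ has diagonal
entries $E_{ii}=X_{ii}^{-1}-B_{ii}$, where $B_{ii}$ is the
self-susceptance. Its other entries are $E_{ij}=B_{ij}\cos(\eta_k)$ if
$k\sim\{i,j\}$, and zero otherwise.

\section{Stiffness of the power network}\label{sec:stiff}
The nonlinear terms in \eqref{eq:net} are the derivatives of a single
function, namely
\[
U(\eta,V)=\frac12\sum_iE_{ii}V_i^2
-\sum_{k\sim\{i,j\}}|B_{ij}|V_iV_j\cos(\eta_k).
\]
Indeed,
\begin{equation}\label{eq:gradU}
\nabla_\eta U=\Gamma(V)\sin(\eta),\qquad \nabla_VU=E(\eta)V .
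\end{equation}
We work near an operating point $(\overline\eta,\overline V)$ that
satisfies \cite[Assumption 3]{source}, which is the following condition.

\medskip
\begin{assumption}({\bf Operating point})\label{as:op}
For all areas $i$ and lines $k$ we have $\overline V_i>0$,
$|\overline\eta_k|<\pi/2$ and
\[
\kappa_i:=E_{ii}-\sum_{k\sim\{i,j\}}|B_{ij}|\,
\frac{\overline V_i+\overline V_j\sin^2(\overline\eta_k)}
{\overline V_i\cos(\overline\eta_k)}>0,
\]
where the sum runs over the lines at area $i$. \sq
\end{assumption}

\medskip
\begin{lemma}({\bf Positive stiffness, cf.\ \cite{tbd,dpm}})
\label{lem:stiff}
Under Assumption~\ref{as:op}, the Hessian
$\nabla^2U(\overline\eta,\overline V)$ is positive definite.
\end{lemma}
\begin{IEEEproof}
Write $c_k=\cos(\overline\eta_k)>0$ and $s_k=\sin(\overline\eta_k)$. The
second derivative of $U$ in a direction $(a,v)\ne\boldsymbol 0$ is
$\sum_iE_{ii}v_i^2+\sum_k|B_{ij}|q_k$, where
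\[
q_k=c_k\overline V_i\overline V_ja_k^2
+2s_k(\overline V_jv_i+\overline V_iv_j)a_k-2c_kv_iv_j .
\]
It is positive if $v=\boldsymbol 0$. Otherwise, minimize over $a_k$ to
obtain
\[
q_k\ge-\frac1{c_k}\Big(s_k^2\frac{\overline V_j}{\overline V_i}v_i^2
+s_k^2\frac{\overline V_i}{\overline V_j}v_j^2+2v_iv_j\Big).
\]
Since $2v_iv_j\le v_i^2+v_j^2$, the second derivative is at least
$\sum_i\kappa_iv_i^2>0$.
\end{IEEEproof}

\section{Optimal frequency regulation}\label{sec:opt}
Up to a constant, the total generation cost is
$\frac12P_t^T\cQ P_t+\cR^TP_t$, with $\cQ$ diagonal and positive definite
and $\cR\in\R^n$. Let $\one$ be the vector of ones. The cheapest
generation that meets the total demand is characterized by the Lagrange
conditions
\begin{equation}\label{eq:kkt}
\one^T(P_t-P_d)=0,\qquad \cQ P_t+\cR\in\R\one .
\end{equation}
Their unique solution is
\begin{equation}\label{eq:opt}
\Popt=\cQ^{-1}\Big(
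\frac{\one^T(P_d+\cQ^{-1}\cR)}{\one^T\cQ^{-1}\one}\,\one-\cR\Big).
\end{equation}
The controller has two tasks, and it may not measure $P_d$.

\medskip
\begin{objective}({\bf Frequency regulation})
$f(t)\to\boldsymbol 0$ as $t\to\infty$. \sq
\end{objective}

\medskip
\begin{objective}({\bf Economic dispatch})
$P_t(t)\to\Popt$ as $t\to\infty$. \sq
\end{objective}

\medskip
As in \cite[Assumptions 2 and 4]{source}, the network is supposed to be
able to carry the optimal generation.

\medskip
\begin{assumption}({\bf Optimal steady state})\label{as:ss}
The point $(\eta,f,V)=(\overline\eta,\boldsymbol 0,\overline V)$ is an
equilibrium of \eqref{eq:net} for $P_t=\Popt$. \sq
\end{assumption}

\section{Distributed sliding mode control}\label{sec:control}
We now describe the controller of \cite{source}. Area $i$ measures $f_i$,
$P_{ti}$ and $P_{gi}$, and exchanges marginal costs with its neighbours
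in a communication graph with Laplacian $\Lc$.

\medskip
\begin{assumption}({\bf Communication})\label{as:com}
The communication graph is connected and undirected. \sq
\end{assumption}

\medskip
Choose diagonal matrices $T_\theta,M_1,M_3>0$ and $M_2\ge0$, and put
$K=M_1^{-1}(M_2+M_3)$. The controller has states $\theta,u\in\R^n$, with
\begin{equation}\label{eq:ctrl}
\begin{aligned}
T_\theta\dot\theta&=-\theta+P_t-K^{-1}\cQ\Lc(\cQ\theta+\cR)\\
\dot u&=w .
\end{aligned}
\end{equation}
The purpose of $w$ is to reach the manifold
$\sigma=\dot\sigma=\boldsymbol 0$, where
\begin{equation}\label{eq:sigma}
\sigma=M_1f+M_2(P_t-\theta)+M_3(P_g-\theta).
\end{equation}
We write
\[
x=(\eta,f,V,P_t,\theta),\qquad
\overline x=(\overline\eta,\boldsymbol 0,\overline V,\Popt,\Popt).
\]
By Assumption~\ref{as:ss} and \eqref{eq:kkt}, the point $x=\overline x$,
$P_g=u=\Popt$ is an equilibrium for $w=\boldsymbol 0$, at which
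$\sigma=\dot\sigma=\boldsymbol 0$. We call it the \emph{optimal
equilibrium}.

\subsection{Suboptimal Second Order Sliding Mode controller}
Differentiating \eqref{eq:sigma} twice gives $\ddot\sigma=\phi+Gw$, where
$G=M_3T_g^{-1}$ and $\phi$ is a smooth function of $(x,P_g,u)$. As in
\cite{source}, the bounds
\begin{equation}\label{eq:bounds}
|\phi_i|\le\Phi_i,\qquad G_{\min_i}\le G_{ii}\le G_{\max_i}
\end{equation}
are assumed to hold along the solutions considered, with known positive
constants (see also Remark~\ref{rem:phi}).

Let $\hat\sigma_i(t)$ be the value of $\sigma_i$ at the last zero of
$\dot\sigma_i$ in $[0,t]$, or $\sigma_i(0)$ if there is none. The
algorithm of \cite{bfu} is
\begin{equation}\label{eq:law}
w_i=-\alpha_iW_i\sgn\big(\sigma_i-\tfrac12\hat\sigma_i\big),
\end{equation}
where $\alpha_i=\alpha_i^*$ if $\sigma_i$ lies strictly between
$\hat\sigma_i/2$ and $\hat\sigma_i$, and $\alpha_i=1$ otherwise. The
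gains satisfy $\alpha_i^*\in(0,1]\cap(0,3G_{\min_i}/G_{\max_i})$ and
\begin{equation}\label{eq:gain}
W_i>\max\Big\{\frac{\Phi_i}{\alpha_i^*G_{\min_i}},
\frac{4\Phi_i}{3G_{\min_i}-\alpha_i^*G_{\max_i}}\Big\}.
\end{equation}
In particular, $b_i:=G_{\min_i}W_i-\Phi_i$ is positive.

Solutions are absolutely continuous and satisfy the equations almost
everywhere, with $\sgn(0)$ allowed to take any value in $[-1,1]$. They
cannot escape in finite time. Indeed, $V$ obeys a linear equation with
bounded coefficients, and the other states obey a linear system driven by
the line flows and the bounded signal $w$.

\section{Stability analysis and main result}\label{sec:main}
We first show that $\sigma$ stays small and vanishes in finite time. The
contraction of successive extremal values in the proof is the argument of
\cite{bfu}.

\medskip
\begin{lemma}({\bf Reaching phase})\label{lem:reach}
Under \eqref{eq:bounds}--\eqref{eq:gain}, there is a finite $T_r$ such
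that $\sigma(t)=\boldsymbol 0$ for $t\ge T_r$. Moreover, for every $i$,
\begin{equation}\label{eq:overshoot}
|\sigma_i(t)|\le|\sigma_i(0)|+\frac{\dot\sigma_i(0)^2}{2b_i}
\qquad\forall t\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix an area and drop its index. Put $a=\alpha^*G_{\min}W-\Phi$ and
$c=\alpha^*G_{\max}W+\Phi$. By \eqref{eq:gain} we have $0<a\le b$ and
$c<3b$, so
\[
\rho:=\max\Big\{\frac12,\ \frac{c}{2b}-\frac12\Big\}<1 .
\]
Where $\sigma\ne\hat\sigma/2$, the acceleration $\ddot\sigma$ points
towards $\hat\sigma/2$. Its magnitude lies in $[a,c]$ when $\sigma$ is
strictly between $\hat\sigma/2$ and $\hat\sigma$, and is at least $b$
otherwise.

Call a maximal time interval on which $\dot\sigma\ne0$ an \emph{arc}.
Consider an instant at which $\dot\sigma=0$ and $\sigma=s$. If $s=0$, no
arc starts there, since $\ddot\sigma$ would oppose $\dot\sigma$ on it. If
$s\ne0$, an arc starts at once, and by symmetry we may take $s>0$. Then
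$\sigma$ falls to $s/2$ within time $\sqrt{s/a}$, and arrives with
$\dot\sigma^2\le cs$. From there it is braked, and it stops within a
further time $\sqrt{cs}/b$ and a further distance $cs/(2b)$. Hence
$|\sigma|\le\rho s$ throughout the braking.

Each such arc thus multiplies $|\sigma|$ by at most $\rho$. The durations
of consecutive arcs are therefore summable, and $\sigma=\dot\sigma=0$ at
some finite time $T$. After $T$, $|\sigma|$ can increase only during the
braking part of an arc. Its maximum $S$ over any interval $[T,t]$ hence
satisfies $S\le\rho S$, so $S=0$.

It remains to treat the initial arc when $\nu=\dot\sigma(0)\ne0$. Let
$s=\sigma(0)$. If $s\nu\ge0$, the motion is braked from the start. If
$s\nu<0$, it proceeds as above, and passes $s/2$ with
$\dot\sigma^2\le\nu^2+c|s|$. In both cases the arc ends in finite time,
and $|\sigma|\le|s|+\nu^2/(2b)$ on it.
\end{IEEEproof}

\medskip
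Next we use \eqref{eq:sigma} to eliminate $P_g$ from the turbine
equation. With the positive diagonal matrices $\tau_1=M_1^{-1}M_3T_t$ and
$\tau_2=KT_\theta$, every solution satisfies, for all $t\ge0$,
\begin{equation}\label{eq:red}
\begin{aligned}
\tau_1\dot P_t&=-f-K(P_t-\theta)+M_1^{-1}\sigma\\
\tau_2\dot\theta&=K(P_t-\theta)-\cQ\Lc(\cQ\theta+\cR).
\end{aligned}
\end{equation}
Together, \eqref{eq:net} and \eqref{eq:red} form a system
\begin{equation}\label{eq:F}
\dot x=F(x)+J\sigma
\end{equation}
on $\im\cB^T\times\R^{4n}$, where $F$ is smooth,
$F(\overline x)=\boldsymbol 0$ and $J$ is a constant matrix.

By Assumption~\ref{as:com} we can write $\Lc=NN^T$, where the columns of
$N\in\R^{n\times(n-1)}$ are a basis of $\one^\perp$. We introduce
positions $z=(\delta,V,y,\zeta)\in\R^{3n}\times\R^{n-1}$ through
\begin{equation}\label{eq:sub}
\eta=\cB^T\delta,\quad \tau_1P_t=y-\delta,\quad
\tau_2\theta=\cQ N\zeta-y .
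\end{equation}
With $\eta$, $P_t$ and $\theta$ given by \eqref{eq:sub}, define
\begin{align*}
\Pi(z)&=U(\eta,V)+\tfrac12P_t^T\tau_1P_t+\tfrac12\theta^T\tau_2\theta\\
&\quad+P_d^T\delta-\overline E_f^TX^{-1}V+\cR^TN\zeta,\\
\cM&=\diag(K_p^{-1}T_p,\,0,\,0,\,0),\\
\cD&=\diag(K_p^{-1},\,X^{-1}T_V,\,K^{-1},\,I).
\end{align*}

\begin{lemma}({\bf Mechanical form})\label{lem:mech}
Let Assumption~\ref{as:com} hold. The map $z\mapsto(\eta,V,P_t,\theta)$
is a linear bijection onto $\im\cB^T\times\R^{3n}$. In the coordinates
$(z,f)$, the system $\dot x=F(x)$ reads
\begin{equation}\label{eq:mech}
\cM\ddot z+\cD\dot z+\nabla\Pi(z)=\boldsymbol 0,\qquad f=\dot\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The vector $\eta$ determines $\delta$ up to a multiple of $\one$. Exactly
one choice of this multiple makes
$\cQ^{-1}(\delta+\tau_1P_t+\tau_2\theta)$ orthogonal to $\one$, that is,
of the form $N\zeta$. Then $\zeta$ and $y=\delta+\tau_1P_t$ are
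determined as well. This proves the first claim.

By \eqref{eq:gradU} and \eqref{eq:sub}, the four block rows of
\eqref{eq:mech} are
\begin{align*}
K_p^{-1}(T_p\dot f+f)&=-\nabla_\delta\Pi
 =P_t-P_d-\cB\,\Gamma(V)\sin(\eta)\\
X^{-1}T_V\dot V&=-\nabla_V\Pi=X^{-1}\overline E_f-E(\eta)V\\
K^{-1}\dot y&=-\nabla_y\Pi=\theta-P_t\\
\dot\zeta&=-\nabla_\zeta\Pi=-N^T(\cQ\theta+\cR).
\end{align*}
The first two, with $\dot\eta=\cB^Tf$, are \eqref{eq:net}. Inserting the
last two in $\tau_1\dot P_t=\dot y-f$ and
$\tau_2\dot\theta=\cQ N\dot\zeta-\dot y$ gives \eqref{eq:red} with
$\sigma=\boldsymbol 0$.
\end{IEEEproof}

\medskip
\begin{remark}({\bf Masses and springs})
In \eqref{eq:mech}, area $i$ is a mass at position $\delta_i$. A spring
with tension $P_{ti}$ joins it to a massless point $y_i$. A second
spring, with tension $\theta_i$, joins $y_i$ to the point
$(\cQ N\zeta)_i$. These last points can move, but their average with
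weights $\cQ_{ii}^{-1}$ is fixed. This anchors the network and removes
the freedom to shift all angles. \sq
\end{remark}

\medskip
We can now prove \cite[Theorem 1]{source}, together with a rate.

\medskip
\begin{theorem}({\bf Main result: distributed OLFC})\label{th:main}
Consider the closed loop \eqref{eq:net}, \eqref{eq:tg},
\eqref{eq:ctrl}--\eqref{eq:gain} under
Assumptions~\ref{as:op}--\ref{as:com}. Every solution that starts in a
suitable neighbourhood of the optimal equilibrium satisfies
$x(t)\to\overline x$ exponentially. In particular,
$f(t)\to\boldsymbol 0$ and $P_t(t)\to\Popt$.

More precisely, there is an $\varepsilon>0$, independent of the constants
in \eqref{eq:bounds}--\eqref{eq:gain}, such that this conclusion holds
whenever
\begin{equation}\label{eq:init}
\begin{gathered}
|x(0)-\overline x|+|P_g(0)-\Popt|\le\varepsilon,\\
\dot\sigma_i(0)^2\le\varepsilon b_i\quad\text{for all } i .
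\end{gathered}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $\dot\sigma$ is a continuous function of $(x,P_g,u)$ that vanishes
at the optimal equilibrium, \eqref{eq:init} describes a neighbourhood of
that point. It suffices to prove the second statement.

\emph{Step 1: the Jacobian $F'(\overline x)$ is Hurwitz.}
Let $H$ be the Hessian of $\Pi$ at the point corresponding to
$\overline x$. In the variables $(\eta,V,P_t,\theta)$, the nonlinear part
of $\Pi$ has Hessian $\diag(\nabla^2U,\tau_1,\tau_2)$. Hence $H$ is
positive definite, by Lemma~\ref{lem:stiff} and the injectivity in
Lemma~\ref{lem:mech}.

Let $\lambda$ be an eigenvalue of $F'(\overline x)$, with complex
eigenvector $(h,g)$ in the coordinates $(z,f)$. Linearizing
\eqref{eq:mech} gives $(\lambda^2\cM+\lambda\cD+H)h=\boldsymbol 0$ and
$g=\lambda h_\delta$, where $h_\delta$ is the first block of $h$. Thus
$h\ne\boldsymbol 0$, and
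\[
(h^*\cM h)\,\lambda^2+(h^*\cD h)\,\lambda+h^*Hh=0 .
\]
The first coefficient is nonnegative and the other two are positive.
Therefore $\operatorname{Re}\lambda<0$.

\emph{Step 2: Lyapunov's indirect method.}
For a Hurwitz matrix $A$ there is a symmetric $P>0$ with $A^TP+PA=-I$
\cite[Theorem 4.6]{khalil}. Take $A=F'(\overline x)$, and let
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm
defined by $P$. Write $\tilde x=x-\overline x$. By continuity, there are
$r,\gamma>0$ such that, for all real $h$,
\begin{equation}\label{eq:jac}
\langle h,F'(x)h\rangle\le-\gamma\|h\|^2
\quad\text{if }\|\tilde x\|\le r .
\end{equation}
Integrating along the segment from $\overline x$ to $x$ gives
$\langle\tilde x,F(x)\rangle\le-\gamma\|\tilde x\|^2$ in this ball. So,
by \eqref{eq:F},
\begin{equation}\label{eq:decay}
\frac12\frac{d}{dt}\|\tilde x\|^2
\le-\gamma\|\tilde x\|^2+\|\tilde x\|\,\|J\sigma\|
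\quad\text{if }\|\tilde x\|\le r .
\end{equation}
By \eqref{eq:sigma} and \eqref{eq:overshoot}, we can choose
$\varepsilon$, independently of the constants in
\eqref{eq:bounds}--\eqref{eq:gain}, so that \eqref{eq:init} implies
$\|\tilde x(0)\|<r$ and $\|J\sigma(t)\|<\gamma r$ for all $t\ge0$. The
right side of \eqref{eq:decay} is then negative when $\|\tilde x\|=r$,
and the solution never leaves the ball. For $t\ge T_r$ we have
$\sigma=\boldsymbol 0$, so \eqref{eq:decay} yields
$\|\tilde x(t)\|\le re^{-\gamma(t-T_r)}$.
\end{IEEEproof}

\medskip
The statement in \cite{source} leaves three points implicit. The
following remarks explain how each is covered.

\medskip
\begin{remark}({\bf Initial value of the integrator})
The controller state $u$ is not listed among the coordinates of the
equilibrium in \cite[Theorem 1]{source}. The proof given there needs the
solution to be still near the equilibrium at time $T_r$, and
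\cite[Remark 12]{source} appeals for this to the choice of the gains.
Condition \eqref{eq:init} covers both readings. It allows any admissible
gains when the whole state, including $u$, starts near the equilibrium.
It also allows any prescribed $u(0)$, such as $u(0)=\boldsymbol 0$, once
the $b_i$ are large enough. Neither proof addresses a distant $u(0)$
with gains that are not raised accordingly. \sq
\end{remark}

\medskip
\begin{remark}({\bf The bound on $\phi$})\label{rem:phi}
For fixed gains, $|\phi_i|\le\Phi_i$ holds automatically along solutions
that start close enough to the optimal equilibrium. Indeed, $\phi$
vanishes there, so the bound holds on a ball $\Omega$ around it. As long
as the solution is in $\Omega$, the proofs above give
\eqref{eq:overshoot}, the estimate
\[
\dot\sigma_i(t)^2\le\dot\sigma_i(0)^2+3b_i\max_{[0,t]}|\sigma_i|,
\]
and $\|\tilde x\|\le r$, where $r$ may be taken as small as we like.
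Since $M_3$ is invertible, $(P_g,u)$ is a continuous function of
$(x,\sigma,\dot\sigma)$. For initial states close enough to the
equilibrium, these estimates confine the solution to a smaller concentric
ball. It therefore never leaves $\Omega$. \sq
\end{remark}

\medskip
\begin{remark}({\bf Free angle differences})
In the model, $\eta=\cB^T\delta$. If $\eta$ and $\overline\eta$ are
instead allowed to lie anywhere in $\R^m$, both objectives are still
achieved exponentially under \eqref{eq:init}, for small $\varepsilon$.
Write $\eta=e+\cB^T\delta$ with $e\in\ker\cB$. Then $e$ is constant along
solutions and enters $F$ as a smooth parameter. Lemma~\ref{lem:mech}
holds for each $e$, and Step~1 holds for the value $\overline e$ that
belongs to $\overline\eta$. By the implicit function theorem, $F$ has a
zero $x_e$ that tends to $\overline x$ as $e\to\overline e$. For $e$ near
$\overline e$, \eqref{eq:jac} holds around $x_e$ with $r/2$ and
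$\gamma/2$, so Step~2 gives convergence to $x_e$. At $x_e$ we have
$f=\boldsymbol 0$ and $\nabla\Pi=\boldsymbol 0$. The equations
$\one^T\nabla_\delta\Pi=0$, $\nabla_y\Pi=\boldsymbol 0$ and
$\nabla_\zeta\Pi=\boldsymbol 0$ give \eqref{eq:kkt}, and hence
$P_t=\Popt$. \sq
\end{remark}

\section{Conclusions}\label{sec:concl}
On its sliding manifold, the closed loop of \cite{source} is a system of
masses, springs and dampers. Under the hypotheses of that paper, its
damping and its stiffness at the optimal steady state are positive
definite. Local exponential convergence to zero frequency deviation and
to the economic dispatch follows from the signs of three coefficients.
Like the original theorem, the result is local, and we have not tried to
estimate the region of attraction.

\end{document}
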